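\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\parskip 0.7ex

\title{Optimal Queue Growth on Multiple Access Channels\\ without Control Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study broadcasting on a multiple access channel with $n$ stations, when a leaky-bucket adversary injects packets at a rate $1-\eps$ close to or equal to~$1$.
Chlebus, Kowalski and Rokicki showed that control bits make bounded queues possible at rate~$1$, and that deterministic full sensing and acknowledgment based algorithms, which send no such bits, are unstable.
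We determine how large the queues must be in these two classes, with and without randomization.
The bounds are on the expected number of queued packets during the first $t$ rounds, for constant burstiness.
For each fixed $n\ge 2$, the optimum for randomized acknowledgment based algorithms is $\Theta(\min\{t^{2/3},\eps^{-2}\})$.
One parameter-free backoff rule attains it, even against adaptive adversaries, although our constant is superexponential in~$n$.
For full sensing algorithms and $n\ge 3$, the optimum is $\Theta(\min\{\sqrt{nt},n/\eps\})$ once $t/n$ and $1/\eps$ exceed an absolute constant, and randomization does not help.
This confirms a conjecture of Anantharamu et al.\ in a sharp form.
For exactly two stations and oblivious adversaries, randomization lowers the full sensing optimum from $\Theta(\min\{t^{1/2},\eps^{-1}\})$ to $\Theta(\min\{t^{1/3},\eps^{-1/2}\})$.
Finally, if $n\ge 3$ deterministic stations may send control bits in a fraction~$\delta$ of the rounds, then the optimal queue size at rate~$1$ is $\Theta(n^2+n/\delta)$.
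\end{abstract}

\section{Introduction}
\label{sec:introduction}

A multiple access channel delivers a packet in a round when exactly one of its $n$ stations transmits.
Each station knows only its own queue, so some rounds get wasted on silences and collisions.
When packets keep arriving at the full rate of one per round, such waste is never recovered.

Chlebus, Kowalski and Rokicki~\cite{CKR09} showed that the total waste can be kept finite.
Their algorithm \textsc{Move-Big-To-Front} attaches a control bit to packets, and it queues $\cO(n^2+\text{burstiness})$ packets against any leaky-bucket adversary of rate~$1$.
They also proved that two more restricted classes of deterministic algorithms are unstable at this rate.
A \emph{full sensing} algorithm listens to the channel but sends no control bits.
An \emph{acknowledgment based} algorithm does not even listen, except to learn that its own packet got through, and it starts afresh with each packet.
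Backoff protocols are randomized algorithms of the latter kind.
The paper closes by asking how its results compare with what randomized algorithms can do.

These impossibility theorems do not say how fast the queues must grow, nor how large they must be at a rate $1-\eps$ just below~$1$.
We answer both questions for both classes, deterministic and randomized.
In particular, consider the following rule:
\begin{quote}
Transmit a packet in each of its first three rounds, and afterwards transmit it in its $a$th round with probability $1/\sqrt{a}$.
\end{quote}
For any fixed number of stations, this rule keeps the expected queues bounded at every adversarial rate below~$1$.
No acknowledgment based algorithm has a better order of dependence on~$\eps$.

\paragraph{Related work.}

Deterministic broadcasting by stations with queues under adversarial injection was introduced by Chlebus et al.~\cite{CKR12}.
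They showed that deterministic acknowledgment based algorithms are unstable at rates above $3/(1+\lg n)$.
They also gave the full sensing algorithm \textsc{Round-Robin-Withholding}, which is stable at all rates below~$1$.
Anantharamu et al.~\cite{ACKR19} proved the queue bound $\cO(n/\eps+\text{burstiness})$ for this algorithm and several of its relatives.
Their Conjecture~1 states that, for each sufficiently large fixed~$n$, the queue bound of \emph{every} algorithm without control bits tends to infinity as $\eps\to 0$.
Bie\'nkowski et al.~\cite{BJKK18} studied unconstrained injections by competitive analysis.
Garncarek et al.~\cite{GJK18} obtained stability at all rates below~$1$ from local policies that keep memory between packets.

H\aa stad, Leighton and Rogoff~\cite{HLR96} proved that superlinear polynomial backoff is stable for stations with queues and independent Bernoulli arrivals of total rate below~$1$.
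Goldberg and MacKenzie~\cite{GM99} extended this to multiple channels.
The analysis in~\cite{HLR96} rests on a station with a long queue capturing the channel, and we use the same idea.
Queues are essential here: Goldberg and Lapinskas~\cite{GL26} showed that in the queue-free model every backoff protocol is unstable at every positive Poisson rate.
Bender et al.~\cite{BFHKL05} analyzed backoff under adversarial arrivals in the queue-free model, and Aldawsari et al.~\cite{ACK22} examined it experimentally for stations with queues.
Transmission probabilities that decrease polynomially with the waiting time were used for one-shot contention resolution by De Marco et al.~\cite{DKS22}.
We know of no earlier proof that an acknowledgment based algorithm is stable against leaky-bucket adversaries of all rates below~$1$.
Nor do we know of earlier lower bounds in terms of $\eps$ that cover either whole class.

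\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||c|c|}
\hline
& \textsf{deterministic} & \textsf{randomized}\\
\hline\hline
\textsf{ack based}, fixed $n\ge 2$ & $t$ & $\min\{t^{2/3},\,\eps^{-2}\}$\\
\hline
\textsf{full sensing}, $n=2$ & $\min\{t^{1/2},\,\eps^{-1}\}$ & $\min\{t^{1/3},\,\eps^{-1/2}\}$\\
\hline
\textsf{full sensing}, $n\ge 3$ & $\min\{\sqrt{nt},\,n/\eps\}$ & $\min\{\sqrt{nt},\,n/\eps\}$\\
\hline
\end{tabular}
\caption{\label{tab:results}
The optimal order of the expected number of queued packets in the first $t$ rounds, against an oblivious leaky-bucket adversary of type $(1-\eps,b)$ with fixed $b\ge 2$.
Here $\eps\ge 0$ is sufficiently small and $t/n$ is sufficiently large.
Only the randomized upper bound in the first row has a constant that depends on~$n$.}
\end{center}
\end{table}

\paragraph{Summary of the results.}

Each entry of Table~\ref{tab:results} stands for an upper bound and a matching lower bound.
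The randomized acknowledgment based entry is given by Theorems~\ref{thm:ack-lower} and~\ref{thm:backoff}.
The full sensing entries follow from Theorems~\ref{thm:threshold}, \ref{thm:two-lower} and~\ref{thm:three-lower}, together with the known performance of \textsc{Round-Robin-Withholding}.
Thus that algorithm is optimal among all full sensing ones, randomized or not, as soon as there are three stations.
This proves the conjecture from~\cite{ACKR19} with the right order of growth.
The deterministic acknowledgment based entry is a simple observation, included for comparison.

Theorem~\ref{thm:three-lower} also covers algorithms that send control bits rarely, and so it shows how far \textsc{Move-Big-To-Front} can be economized.
To have queues $\cO(n^2)$ at rate~$1$, it is necessary and sufficient to send control bits in a fraction $\Theta(1/n)$ of the rounds.

\paragraph{Structure of the document.}

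Section~\ref{sec:technical} defines the model.
Section~\ref{sec:two} gives the algorithm for two stations and the lower bounds that need only two stations.
Section~\ref{sec:three} gives the lower bound for three or more stations.
Section~\ref{sec:many} gives algorithms for any number of stations, and Section~\ref{sec:conclusion} lists what remains open.

\section{Technical Preliminaries}
\label{sec:technical}

We use the model of~\cite{CKR09}, extended by randomization.

\paragraph{Multiple access channel.}

There are $n\ge 2$ stations, initially empty, and rounds are numbered $1,2,\ldots$\,.
In a round, each station first transmits or pauses, then all stations receive feedback, and finally new packets are injected.
A message is \emph{heard} if it is the only one transmitted.
It carries at most one packet, which leaves the system when heard.
The contents of packets do not affect the actions of stations.
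A round is \emph{silent} if nobody transmits, a \emph{collision} if several stations do, and \emph{void} if no packet is heard.
Our algorithms do not distinguish silence from collision.
Our lower bounds hold even if the feedback does so and also names the sender of each heard message.

Let $Q(t)$ be the number of packets at all stations at the end of round~$t$, with $Q(0)=0$.
Let $V(s,t)$ be the number of void rounds in the interval $(s,t]$.
The \emph{deficit} $D(s,t)$ is $t-s$ minus the number of packets injected in $(s,t]$.
Then
\begin{equation}
\label{eq:balance}
Q(t)=Q(s)+V(s,t)-D(s,t).
\end{equation}

\paragraph{Adversaries.}

A \emph{leaky-bucket adversary of type $(\rho,b)$}, where $0<\rho\le 1$ and $b\ge 0$ is an integer, injects at most $\rho\ell+b$ packets in any $\ell$ consecutive rounds.
We always write $\eps=1-\rho$, with $1/0=\infty$, so the constraint reads $D(s,t)\ge\eps(t-s)-b$.
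An \emph{oblivious} adversary fixes its injections in advance, knowing the algorithm.
An \emph{adaptive} one may base each injection on everything that has happened before it.

A \emph{pair sequence} of rate~$\rho$ injects two packets, into arbitrary stations, in each of the rounds $u_k=\lceil 2k/\rho\rceil$ for $k\ge 1$, and none in other rounds.
It injects $2\lfloor\rho t/2\rfloor$ packets by round~$t$.
Hence it is of type $(\rho,2)$ and satisfies
\begin{equation}
\label{eq:voids}
V(0,t)\le Q(t)+\eps t+2 .
\end{equation}
For $\rho=1$ it is of type $(1,1)$, and it is also allowed for the window adversary of~\cite{CKR09} with window size~$2$.

An \emph{epoch of $N$ pairs} consists of the injections in rounds $u_k,\ldots,u_{k+N-1}$ and the transmissions in rounds $u_k+1,\ldots,u_{k+N}$.
The latter are the rounds of the epoch, and there are between $2N$ and $3N$ of them when $\rho\ge 2/3$.
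An epoch begins and ends just before an injection.
The number of packets queued at such a moment of a round~$u$ is at most $Q(u-1)$.

\paragraph{Properties of algorithms.}

The action of a station depends on its name, its random bits, the past feedback, and the past injections into that station.
An algorithm is \emph{full sensing} if every message is a packet without control bits.
It is \emph{acknowledgment based} if each station has a probability distribution on infinite binary \emph{transmission sequences}, used as follows.
The first packet in a queue is \emph{pending}.
Its \emph{age} is $1$ in the first round that starts with it pending, and increases by one per round.
Each packet independently draws a sequence from the distribution of its station, and is transmitted at age~$a$ exactly when the $a$th bit is~$1$.
This includes all backoff rules that depend on the number of collisions of the pending packet, because every attempt but the last one is a collision.

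Our algorithms use private random bits only.
Theorems~\ref{thm:two-lower} and~\ref{thm:three-lower} hold even if the stations share random bits.

\paragraph{The quality of broadcasting.}

An algorithm has \emph{queue bound $B$ up to round~$t$}, for a family of injection sequences, if $\E\,Q(s)\le B$ for all $s\le t$ and all sequences in the family.
The same bound then holds for a random member of the family chosen independently of the algorithm's random bits.
We call a randomized algorithm \emph{stable} if one bound serves for all~$t$.

In \textsc{Round-Robin-Withholding}~\cite{CKR12}, the holder of a token transmits while it has packets, and a silent round passes the token to the next station in cyclic order.
We need a time-dependent form of the bound known from~\cite{ACKR19}.

\begin{proposition}
\label{prop:rrw}
\textsc{Round-Robin-Withholding} has $Q(t)\le 2\min\{\sqrt{nt},n/\eps\}+n+b+1$ against the adversary of type $(\rho,b)$.
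\end{proposition}

\begin{proof}
Let $K=\min\{\sqrt{nt},n/\eps\}$, and let $s\le t$ be the last round with $Q(s)<K$.
An interval with $n$ silent rounds delivers all the packets present at its start.
If it lies in $(s+1,t]$, it therefore has at least $K$ rounds.
So $V(s,t)\le n(t-s)/K+n+1$.
Now apply~\eqref{eq:balance} and $(n/K-\eps)(t-s)\le K$.
\end{proof}

\section{Two Stations}
\label{sec:two}

The algorithm in this section is for a system of two stations $p$ and~$q$.
The lower bounds inject into two stations only, so they apply to any $n\ge 2$.

\paragraph{A randomized full sensing algorithm.}

At full load, what one queue gains the other loses, up to a small error.
The stations can thus decide whose turn it is by comparing these changes with a common threshold.
They disagree only when the threshold falls within the error, and a random threshold makes this unlikely.
Random shifts are a standard way to make nearby numbers round alike; see, for instance,~\cite{SZ99}.

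Algorithm \textsc{Hidden-Threshold} runs in phases.
Both stations maintain a power of two~$M$, initially~$1$.
A phase has three steps.
\begin{enumerate}
\item
In the first round, $p$ transmits if it has at least $5M$ packets.
If this round is void, then $q$ transmits in the second round if it has at least $5M$ packets.
If that round is void too, the phase is \emph{aborted} and $M$ becomes $\max\{1,M/2\}$.
Otherwise the station that was heard is \emph{elected} the leader, and the other one is the follower.

\item
The leader draws $R$ uniformly from $\{1,\ldots,M\}$, and transmits in each of the next $M$ rounds except the $R$th.
Both stations now know $\theta=M+R$.
At the end of these $M$ rounds, each station records its number of packets.

\item
The following rounds are grouped into blocks of~$M$.
At the start of a block, the follower's \emph{gain} is its current number of packets minus the recorded one, and the leader's \emph{loss} is its recorded number minus the current one.
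The follower claims the block if its gain is at least~$\theta$.
The leader claims the block if its loss is less than~$\theta$.
Each claimant transmits in the first round of the block.
If this round is void, the phase ends at once and $M$ is doubled.
Otherwise the only claimant transmits throughout the block.
\end{enumerate}

A follower that claims a block has more than $M$ packets.
The leader records at least $4M$ packets and claims a block only with more than~$2M$.
So the algorithm is well defined, and the leader keeps at least $M$ packets until the phase ends.
No packet leaves in a phase before an election.
It follows by induction that
\begin{equation}
\label{eq:M}
M\le\max\{1,2Q(s)\}\quad\text{in the phase that contains round } s+1 .
\end{equation}
An aborted phase has two void rounds and starts with fewer than $10M$ packets queued.
Any other phase has at most three void rounds.

\begin{theorem}
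\label{thm:threshold}
For two stations and any oblivious adversary of type $(\rho,b)$, algorithm \textsc{Hidden-Threshold} has $\E\,Q(t)=\cO\bigl((b+1)\min\{t^{1/3},\eps^{-1/2}\}\bigr)$ for all $t\ge 1$.
\end{theorem}

\begin{proof}
Fix $t$ and the injections.
Put $\mu=\min\{t^{1/3},\eps^{-1/2}\}$ and $\beta=2b+15$.
Let $K$ be the power of two with $2\beta\mu\le K<4\beta\mu$.
Call an election \emph{major} if its phase has $M\ge K$.
Let $s\le t$ be the last round with $Q(s)<10K$, and let $N$ be the number of major elections in $(s,t]$.

Consider the phases that meet $(s,t]$.
The first has $M<20K$, by~\eqref{eq:M}.
Each later one starts with at least $10K$ packets, so it can be aborted only if $M\ge 2K$.
Hence at most $\lg K$ later phases have $M<K$, and at most $N+\lg K+2$ phases are not aborted.
Every later aborted phase halves~$M$, so at most $N+\cO(\log K)$ phases are aborted.
This gives
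\begin{equation}
\label{eq:phases}
V(s,t)\le 5N+\cO(\log K).
\end{equation}

Let $\ell=\lfloor K^2/(2\beta)\rfloor\ge\beta\mu^2$.
Partition $(0,t]$ into \emph{segments} from left to right.
A segment $(\sigma,\sigma']$ ends at the first $\sigma'$ such that $D(\sigma,\sigma')=b+15$, or $\sigma'-\sigma=\ell$, or $\sigma'=t$.
It is \emph{paid} if the first condition holds.
This partition is not random.
A deficit is an integer, is at least $-b$, and grows by at most one per round.
So every subinterval of a segment has a deficit of absolute value at most~$\beta$.

We claim that a phase with a major election in a segment ends in that segment with probability at most~$1/2$, given the history through the election.
Let $r$ be the round in which the queues are recorded; it does not depend on~$R$.
Suppose that $k$ blocks have been completed, and let $g$ be the gain.
Then $g$ is congruent modulo~$M$ to the number of packets injected into the follower in $(r,r+kM]$, and the loss is $g+D(r,r+kM)$.
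The next block has exactly one claimant, unless $\theta$ is greater than the smaller of the gain and the loss and at most the larger.
So if this block starts in the segment, it can end the phase only for $R$ in a set of at most $\beta$ values, and this set is determined before $R$ is drawn.
At most $\ell/M$ blocks start in the segment.
The probability is thus at most $\beta\ell/M^2\le 1/2$, as claimed.

Let $G$ be the number of major elections in a segment.
Given the history before the segment, $\Pr(G>i)\le 2^{-i}$ for all integers $i\ge 0$.
The conditional expectation of $e^{G/5}$ is therefore at most $e^{1/5}/(2-e^{1/5})<e^{1/2}$.
Let $Z_j$ be the sum of $5G-15$ over the last $j$ segments, and let $Z=\max_{j\ge 0}Z_j$.
Then $\E\,e^{Z_j/25}\le e^{-j/10}$, and so $\E\,Z\le\sum_{j\ge 1}25e^{-j/10}\le 250$.

At most $\mu+1$ segments are unpaid.
Indeed, if $\mu=t^{1/3}$, then at most $t/\ell\le\mu$ segments have length~$\ell$.
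If $\mu=\eps^{-1/2}$, then every segment of length~$\ell$ is paid, because $\eps\ell-b\ge b+15$.

Suppose that $(s,t]$ meets the last $j$ segments and contains $P$ paid ones, so that $P\ge j-\mu-2$.
The rest of $(s,t]$ consists of at most $P+1$ intervals.
Hence $D(s,t)\ge(b+15)P-b(P+1)=15P-b$.
Since $5N\le Z+15j$, equations \eqref{eq:balance} and~\eqref{eq:phases} give $Q(t)\le Z+\cO(K)$.
\end{proof}

The matching lower bound uses a chain of scenarios in which one station at a time sees a change.
Such a chain appears in the proof of Theorem~2 in~\cite{CKR09}.
We need only to bound its length and choose a random member.

\begin{theorem}
\label{thm:two-lower}
Let $\rho\ge 1/2$ and $t\ge 2$.
If a full sensing algorithm has queue bound $B$ up to round~$t$ against the oblivious adversary of type $(\rho,2)$, then $B=\Omega(\min\{t^{1/3},\eps^{-1/2}\})$.
If the algorithm is deterministic, then $B=\Omega(\min\{t^{1/2},\eps^{-1}\})$.
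\end{theorem}

\begin{proof}
Clearly $B\ge 1$.
Let $L=\lfloor 2B\rfloor+1$.
Call the rounds $\lceil k/\rho\rceil$, for $k\ge 1$, \emph{slots}, and divide them into consecutive groups of $L+1$.
A group has $2L+1$ scenarios.
In $\cS_i$, for $0\le i\le L$, station~$p$ gets a packet in each of the slots $1,\ldots,i$, and $q$ gets one in each of the slots $i+1,\ldots,L+1$.
In $\cS_i'$, for $0\le i<L$, station~$p$ gets a packet in each of the slots $1,\ldots,i+1$, and $q$ gets one in each of the slots $i+1,\ldots,L$.
For any choice of scenarios, either $\lfloor\rho u\rfloor$ or $\lfloor\rho u\rfloor+1$ packets are injected by round~$u$.
So the sequence is of type $(\rho,2)$, and $V(0,t)\le Q(t)+\eps t+1$.

Fix the random bits and the history before the first injection of a group.
Suppose that fewer than $L$ packets are queued at that moment.
Consider the rounds after slot~$1$ and through slot $L+1$; there are at least $L$ of them.
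We claim that some scenario makes one of them void.

Suppose otherwise.
For any two neighbors in the chain $\cS_0,\cS_0',\cS_1,\ldots,\cS_L$, one station gets the same injections in the first $L$ slots.
As long as the feedback agrees, this station acts in the same way in both scenarios.
The other station does too, since exactly one station transmits, and so the feedback continues to agree.
Thus each station is heard equally often in all scenarios.
But $p$ gets no new packets in~$\cS_0$, and $q$ gets none before slot $L+1$ in~$\cS_L$.
So fewer than $L$ packets are heard, a contradiction.

A group spans at most $8B$ rounds and has at most $7B$ scenarios.
At least $t/(8B)-2$ groups are completed by round~$t$.
Choose their scenarios uniformly and independently.
Each group starts with fewer than $L$ packets with probability at least~$1/2$, by Markov's inequality.
Therefore $(t/(8B)-2)/(14B)\le B+\eps t+1$, which gives the first bound.
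For a deterministic algorithm, every group starts with fewer than $L$ packets, and we choose a scenario with a void round each time.
Then $t/(8B)-2\le B+\eps t+1$, which gives the second bound.
\end{proof}

\paragraph{Acknowledgment based algorithms.}

For deterministic algorithms of this class, the instability found in~\cite{CKR09,CKR12} takes the form of linear growth.

\begin{proposition}
\label{prop:ack-det}
For any deterministic acknowledgment based algorithm and $\rho>2/3$, the adversary of type $(\rho,2)$ can force $Q(t)\ge(\rho-2/3)t-\cO(1)$.
\end{proposition}

\begin{proof}
If a station's sequence starts with~$0$, inject only into it.
Otherwise give one packet each to $p$ and~$q$ in round~$1$, so that they collide in round~$2$.
If one of these packets is never heard, inject all further packets into its station.
Otherwise suppose that $q$ is heard last, at age $L\ge 3$.
Give $p$ a packet in each round $1+kL$, and give $q$ a total of $1+\lfloor(\rho-1/L)(u-1)\rfloor$ packets by each round~$u$.
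Then $q$ always has a packet, the transmissions repeat with period~$L$, and two packets are heard per period.
\end{proof}

A randomized algorithm faces a different obstacle.
A waiting station cannot tell when the other one will run out of packets.
If this moment is spread over $M$ rounds and the station tries $k$ times, it causes about $k$ collisions, and it leaves the channel idle for about $M/k$ rounds.
We make this precise for arbitrary transmission sequences.

Consider pair sequences with $\eps\le 1/200$.
A round~$u$ is a \emph{gap} if nothing is injected in rounds $u-1$ and~$u$.
It is \emph{lazy} if a packet of age~$1$ is not transmitted in it.
A round is \emph{bad} if it is void, lazy, or a gap.
In the next two lemmas, we fix the history before an epoch and the transmission sequences of the successive packets of each station.
We write $X$ for the number of packets queued when the epoch begins.

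\begin{lemma}
\label{lem:small}
If $X<2^{12}$, then some choice of destinations for an epoch of $2^{12}$ pairs produces a bad round in the epoch.
\end{lemma}

\begin{proof}
Suppose that no choice does.
Place the first pair arbitrarily.
Some station~$d$ is heard in the round of the second injection.
From this injection on, give the pairs to the other station.
While $d$ has packets, it is heard in every round, since its next packet has age~$1$ and no round is lazy or void.
So within $X+7$ rounds of the start of the epoch there is an injection round that begins with $d$ empty.
The other station is heard in that round.
Give one packet of this pair to each station.
Both have packets of age~$1$ in the next round, which is therefore lazy or a collision.
\end{proof}

\begin{lemma}
\label{lem:large}
Let $M\ge 2^9$ be a power of two, and let $8M\le X<16M$.
Choose uniformly and independently a naming of the two stations as $p$ and~$q$, a number $J\in\{1,\ldots,M\}$, and a station $f\in\{p,q\}$.
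In an epoch of $16M$ pairs, give the first $J$ pairs to~$p$, the next $M-J$ to~$q$, and the rest to~$f$.
Then the expected number of bad rounds in the epoch is at least $\sqrt{M}/512$.
\end{lemma}

\begin{proof}
Let $x_p$ and $x_q$ be the initial numbers of packets.
With probability at least $1/2$ the naming gives $x_q\ge 4M$, and we fix such a naming.
Put $m=M/4$.
It suffices to find $m/4$ choices $(J,f)$, out of $2M$, that each give at least $\sqrt m/4$ bad rounds.

The \emph{opening} is the part of the epoch before the injection of pair number $M+1$.
It has at most $3M$ rounds.
We compare all choices with one \emph{reference execution}.
In it, $q$ has an unlimited supply of packets throughout, while $p$ gets the first $M$ pairs and an unlimited supply when the opening ends.

For a choice $(J,f)$, let $d$ be the station other than~$f$.
Its \emph{supply} in the epoch is $x_p+2J$ if $d=p$, and $x_q+2(M-J)$ if $d=q$.
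Call the choice \emph{faithful} in either of two cases:
\begin{itemize}
\item $f=q$;
\item $f=p$, $J>3M/4$, and $p$ is heard fewer than $x_p+M$ times in the opening of the reference execution.
\end{itemize}
A faithful choice has the following two properties.
Its execution has the same pending packets and transmissions as the reference execution until $d$ exhausts its supply.
After that, the channel is silent until the next transmission of $f$ in the reference execution, or until the epoch ends.

To verify this, note that $q$ is never empty in the opening, and that the first $x_p+2J$ packets of $p$ are available at the same times in both executions.
When the opening ends, $f$ holds more than $M/2$ packets: at least $4M-3M$ if $f=q$, and more than $2J-M$ if $f=p$.
From then on it gets every pair, so its queue falls by at most $48M\eps<M/4$, and it is never empty.
If $d=q$, then $d$ can exhaust its supply only after the opening.
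In either case, $f$ has the same pending packet in both executions when $d$ exhausts its supply, and both properties follow.

Let $h_p$ and $h_q$ count the packets of $p$ and $q$ heard in the first $20M$ rounds of the epoch in the reference execution.
Suppose first that $h_p<x_p+M$ and $h_q<x_q+M$.
Then more than $2M$ of these rounds are void.
The same holds for each choice with $f=q$ and $J>M/2$, and we are done.

Otherwise we select $m$ faithful choices.
If $h_p\ge x_p+M$, take $f=q$ and $J\le M/4$.
If $h_p<x_p+M$ and $h_q\ge x_q+M$, take $f=p$ and $J>3M/4$.
Number these choices by increasing supply of~$d$.
In choice~$j$ the supply is exhausted in a round $\tau_j$ among the first $20M$ rounds, and $\tau_{j+1}\ge\tau_j+2$.
If the reference execution has at least $\sqrt m/4$ bad rounds in the epoch by round $\tau_{m/2}$, then so does every choice $j\ge m/2$, and we are done.

Suppose that it has fewer.
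Put $r=\lceil\sqrt m/2\rceil$, and consider the intervals $[\tau_j,\tau_{j+r}]$ for $1\le j\le m/2-r$.
A round belongs to at most $r+1$ of them.
As $m\ge 128$, the number of intervals with no bad round in the reference execution is at least
\[
m/2-r-(r+1)\sqrt m/4\ \ge\ 3m/8-\sqrt m-1\ \ge\ m/4 .
\]
In the reference execution, $d$ is heard in every round of such an interval.
Indeed, suppose that it is heard in a round~$u$ of the interval other than the last.
Either its supply is unlimited by then, or it got a pair in round $u-1$ or~$u$, since $u$ is not a gap.
So it has a packet of age~$1$ in round $u+1$, which is neither lazy nor void.
Thus $f$ does not transmit in the interval, and choice~$j$ has at least $2r\ge\sqrt m$ silent rounds.
\end{proof}

\begin{theorem}
\label{thm:ack-lower}
Let $\rho\ge 1/2$ and $t\ge 4$.
If a randomized acknowledgment based algorithm has queue bound $B$ up to round~$t$ for pair sequences of rate~$\rho$, then $B=\Omega(\min\{t^{2/3},\eps^{-2}\})$.
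\end{theorem}

\begin{proof}
We have $B\ge 2$.
So we may assume that $\eps\le 1/200$, $t\ge 10$, and $B\le t/4$.

We build a random pair sequence epoch by epoch.
Classify the value of $X$ at the start of an epoch: class~$1$ is $X<2^{12}$, and class~$M$, for a power of two $M\ge 2^9$, is $8M\le X<16M$.
By Markov's inequality, the classes $M\le B$ have total probability at least~$1/2$.
The sum of $\sqrt M$ over these classes is at most $4\sqrt B$.
So some class $M\le B$ has probability at least $\sqrt M/(8\sqrt B)$.

If $M=1$, use $2^{12}$ pairs with uniformly random destinations as the next epoch.
Otherwise use the epoch of Lemma~\ref{lem:large}.
This choice depends on the distribution of $X$ and not on its value, so the sequence is oblivious.
The epoch has $\cO(M)$ rounds.
By Lemmas~\ref{lem:small} and~\ref{lem:large}, the expected number of bad ones is $\Omega(M/\sqrt B)$.
Complete epochs cover all but $\cO(B)$ of the first $t$ rounds.
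The expected number of bad rounds by round~$t$ is therefore $\Omega(t/\sqrt B)-\cO(\sqrt B)$.

Next we bound this number from above.
There are at most $\eps t+3$ gaps.
By~\eqref{eq:voids}, the expected number of void rounds is at most $B+\eps t+2$.
The expected number of lazy rounds is at most $2\eta t$, where $\eta$ is the larger of the two stations' probabilities that a sequence starts with~$0$.

To bound~$\eta$, consider the pair sequence that gives everything to a station attaining~$\eta$.
In expectation, at least $t-(B+\eps t+2)\ge t/2$ packets are heard by round~$t$, so at least as many reach age~$1$.
Each causes a void round at that age with probability~$\eta$.
Hence $\eta t/2\le B+\eps t+2$.

Altogether $t/\sqrt B=\cO(B+\eps t)$, and the theorem follows.
\end{proof}

\section{Three Stations}
\label{sec:three}

With a third station, the injections into one queue no longer determine those into the others.
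Theorem~6 in~\cite{CKR09} exploits this by comparing the three ways to feed two stations out of three.
We use all six ways to place a pair, which makes the actions of the stations completely rigid.
We then apply this to many triples at once.

A \emph{type} is a vector $(z_1,z_2,z_3)$ of nonnegative integers with sum~$2$.

\begin{lemma}
\label{lem:triple}
Let $f_1,f_2,f_3:\{0,1,2\}\to\{0,1\}$.
If $f_1(z_1)+f_2(z_2)+f_3(z_3)$ is the same for all six types, then each $f_i$ is constant.
\end{lemma}

\begin{proof}
Put $d_i=f_i(1)-f_i(0)$ and $e_i=f_i(2)-f_i(0)$.
The assumption says that $e_1=e_2=e_3=d_1+d_2=d_1+d_3=d_2+d_3$.
So the $d_i$ are equal and $e_i=2d_i$.
Since $|e_i|\le 1$, all of them are zero.
\end{proof}

The next theorem allows arbitrary control bits.
Full sensing algorithms satisfy it with $\delta=0$.

\begin{theorem}
\label{thm:three-lower}
There is an absolute constant $c>0$ such that the following holds whenever $n\ge 3$, $t\ge n/c$, $\delta\ge 0$, and $\eps+\delta\le c$.
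Suppose that a randomized algorithm has queue bound $B$ up to round~$t$ for pair sequences of rate~$\rho$.
Suppose also that, for each such sequence, the expected number of messages with control bits heard by round~$t$ is at most $\delta t$.
Then
\[
B\ \ge\ c\,\min\Bigl\{\sqrt{nt},\ \frac{n}{\eps+\delta}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Form $m=\lfloor n/3\rfloor$ disjoint triples of stations, and let $k=\lceil B/m\rceil$.
Use epochs of $km$ pairs, which go to the triples in cyclic order.
In each epoch, every triple independently draws a uniformly random type, and all its $k$ pairs are divided among its stations according to that type.
Call a round \emph{costly} if it is void or if control bits are heard in it.
We show that an epoch ending by round~$t$ has at least $m/144$ costly rounds in expectation.

Fix the algorithm's random bits and the history before the epoch.
We reveal the types gradually, and call a triple \emph{hidden} until its type is revealed.
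We maintain two invariants: the revealed information determines the feedback so far, and given this information the hidden types are independent and uniform.
In a round, the action of a station in a hidden triple, including its message, is then a function of its own coordinate of the type.
Call a hidden triple \emph{sensitive} if one of these three functions is not constant.

In each round, reveal the sensitive triples one at a time in a fixed order.
Stop when two transmitters have been found among the triples revealed in this round, or when no sensitive triple is left.
In the first case the round is a collision, whatever the other types are.
In the second case all the actions are determined.
So the invariants are preserved.
A sensitive triple contains a transmitter with probability at least~$1/6$.
Hence the expected number of triples revealed in a round is at most~$12$.

If there is a sensitive triple at the start of a round, then the round is costly with conditional probability at least~$1/6$.
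To see this, fix all the other types, and suppose that none of the six types of this triple makes the round costly.
Then the number of transmitters in the triple is the same for all six types.
By Lemma~\ref{lem:triple}, no decision to transmit in the triple depends on the type.
Any message sent from the triple is a packet without control bits.
So the triple is not sensitive, a contradiction.
Summing over rounds, the expected number of revealed triples is at most $72$ times the expected number of costly rounds.

Now consider a triple that is still hidden when the epoch ends.
It was not sensitive in any round in which a packet was heard.
So the number of packets heard from each of its stations is the same for all types.
One type gives that station nothing, so this number is at most the station's initial number of packets.
The triple therefore ends the epoch with at least $2k$ packets.
Averaging also over the random bits and the history, the expected number of triples that stay hidden is at most $B/(2k)\le m/2$.
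Thus the expected number of costly rounds is at least $m/144$.

For small $c$ we have $\rho\ge 1/2$ and $t\ge 8$.
Since $km\le B+m$, at least $t/(8(B+m))-1$ epochs end by round~$t$.
By~\eqref{eq:voids} and the assumption on control bits,
\[
\frac{mt}{1152\,(B+m)}\ \le\ \frac{m}{144}+B+2+(\eps+\delta)t\ \le\ 3(B+m)+(\eps+\delta)t .
\]
So $B+m\ge\min\{\sqrt{mt/6912},\ m/(2304(\eps+\delta))\}$.
For small enough $c$ this minimum is at least~$2m$, and then $B$ is at least half of it.
Finally, $m\ge n/5$.
\end{proof}

\section{Many Stations}
\label{sec:many}

We now match Theorem~\ref{thm:ack-lower} for every fixed~$n$.
Then we match Theorem~\ref{thm:three-lower} for algorithms that send control bits rarely.

\paragraph{A backoff algorithm.}

Algorithm \textsc{Root-Backoff} transmits a pending packet of age~$a$, independently of the past, with probability
\[
\pi(a)=\begin{cases}1&\text{if } a\le 3,\\ a^{-1/2}&\text{if } a\ge 4.\end{cases}
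\]
It uses neither names nor a global clock, and it does not depend on $n$, $\rho$, or~$b$.
The adversary may be adaptive throughout the analysis.

The three initial attempts protect a station that holds the channel.
Waiting stations can interrupt it only by transmitting in three consecutive rounds, and the series $\sum_a\pi(a)^3$ converges.
Put $\gamma=\frac12(8n^3+3)^{-4n^3}$.

\begin{lemma}
\label{lem:capture}
Suppose that station~$i$ starts a round with at least $K$ packets and is heard in that round.
Given any such history, it transmits in each of the next $K-1$ rounds with probability at least~$\gamma$.
\end{lemma}

\begin{proof}
Station $i$ has a packet in each of these $K-1$ rounds.
Consider an auxiliary process in which it transmits in all of them, while the other stations and the adversary follow their usual rules.
The probability we seek equals the expectation, in the auxiliary process, of the product of $\pi(a)$ over the ages~$a$ of the packets of~$i$ in these rounds.
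Let $N$ be the number of these rounds in which that age is at least~$4$.
No age exceeds $N+3$, so the product is at least $(N+3)^{-N/2}$.
By Markov's inequality, it suffices to show that $\E\,N\le 4n^3$.

No other station is heard in the auxiliary process.
So each of them has at most one pending packet over the whole period, and its age takes each value at most once.
If the packet of $i$ has age at least~$4$ in round $u+3$, then other stations transmit in each of the rounds $u$, $u+1$, and $u+2$.
For at most $2n$ values of~$u$, another station has a packet of age~$1$ in round $u+1$ or $u+2$.
For any other~$u$, all three transmissions come from packets already pending in round~$u$.

Let $a_u$ be the least age of such a packet in round~$u$.
Given the history before round~$u$, these packets supply a transmission in each of the three rounds with probability at most $\min\{1,n^3\pi(a_u)^3\}$.
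Each value occurs as $a_u$ at most $n$ times.
Therefore
\[
\E\,N\ \le\ 2n+n\Bigl(n^2+\sum_{a>n^2}n^3a^{-3/2}\Bigr)\ \le\ 2n+3n^3\ \le\ 4n^3 .
\]
\end{proof}

We compare numbers of events by a standard exponential martingale estimate.

\begin{lemma}
\label{lem:compare}
Let $X_u,Y_u\in[0,\lambda]$ be finite sequences of random variables adapted to a filtration $(\cF_u)$, with $\E[X_u\mid\cF_{u-1}]\le\E[Y_u\mid\cF_{u-1}]$.
Then $\Pr\bigl(\sum X_u>2\sum Y_u+y\bigr)\le e^{-y/(5\lambda)}$ for all $y\ge 0$.
\end{lemma}

\begin{proof}
Put $z_u=(X_u-2Y_u)/(5\lambda)$.
Then $|z_u|\le 1$ and $z_u^2\le(X_u+4Y_u)/(25\lambda)$.
So $e^{z_u}\le 1+z_u+z_u^2\le 1+6(X_u-Y_u)/(25\lambda)$, which has conditional expectation at most~$1$.
Apply Markov's inequality to $\exp(\sum z_u)$.
\end{proof}

Fix an integer $K\ge 4$.
Call a round \emph{calm} if every station starts it with fewer than $K$ packets and every pending packet has age at most $K$ in it.
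The main step is to show that only a fraction $\cO(1/\sqrt K)$ of a long stretch without calm rounds is void, for fixed~$n$.

\begin{lemma}
\label{lem:stretch}
There is a number $C=\cO(n^2/\gamma)$, with $C\ge 1$ and depending only on~$n$, such that the following holds.
Let $s,T\ge 1$, and put $\Lambda=\sqrt{K+T}$ and $W=(K+T)/\sqrt K$.
Let $\cE$ be the event that round~$s$ is calm and no round of $I=(s,s+T]$ is calm.
Then, for all $y\ge 0$,
\[
\Pr\bigl(\cE\text{ and }V(s,s+T)>C(W+y)\bigr)\ \le\ C\,e^{-y/(C\Lambda)} .
\]
\end{lemma}

\begin{proof}
Condition on a history through round~$s$ in which that round is calm.
All ages in $I$ are then at most $K+T$.
Note that $\sqrt K\le\Lambda\le W$.
All counts below refer to~$I$.

A \emph{probe} is a transmission at an age $a\ge 4$.
A \emph{release} is a probe that is heard, and its \emph{weight} is~$\sqrt a$.
Suppose that the packet of station~$i$ has age $a\ge 4$ in a round.
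Given the past, the probability of a release by~$i$ is $\pi(a)/(1-\pi(a))$ times the probability of silence.
Hence
\begin{equation}
\label{eq:release}
\Pr(\text{silence})\ \le\ \sqrt a\,\Pr(\text{release by } i)\ \le\ 2\Pr(\text{silence}).
\end{equation}
Both probabilities are zero if some packet has age at most~$3$.

We apply Lemma~\ref{lem:compare} a total of $3n+2$ times.
Each application fails with probability at most $e^{-y/(10n\Lambda)}$, and we bound the void rounds when $\cE$ holds and none fails.

\emph{Silent rounds with an old packet.}
Let $S_i'$ count the silent rounds in which the packet of~$i$ has age greater than~$K$.
The packets of $i$ heard in $I$ are pending during disjoint parts of $(s-K,s+T]$, so their final ages sum to at most $K+T$.
The releases by $i$ at ages greater than $K$ thus have total weight at most~$W$.
By~\eqref{eq:release} and Lemma~\ref{lem:compare} with $\lambda=\Lambda$, we get $S_i'\le 2W+y$.

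\emph{Silent rounds with a long queue.}
Let $S_i''$ count the silent rounds that $i$ starts with at least $K$ packets and in which its packet has age at most~$K$.
A \emph{trial} of $i$ begins with a release by~$i$ in a round of~$I$, provided that $i$ starts this round with at least $K$ packets and the round is not part of an earlier trial.
The trial ends with the first round in which $i$ pauses, or after $K$ rounds, whichever comes first.
It is \emph{complete} if $i$ transmits in all $K$ rounds.

Let $N$ be the number of trials.
Trials are disjoint, so at most $T/K+1$ of them are complete.
By Lemma~\ref{lem:capture}, each is complete with probability at least~$\gamma$, given the history through its first round.
Apply Lemma~\ref{lem:compare} to the successive trials, with $X=\gamma$ for each trial, $Y$ the indicator of completeness, and $\lambda=1$.
This gives $\gamma N\le 2(T/K+1)+y/\Lambda$, and so $\sqrt K\,N\le(2W+y)/\gamma$.

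A trial contains at most one silent round.
Consider a round that starts with no trial in progress, in which $i$ has at least $K$ packets and a pending packet of age at most~$K$.
By~\eqref{eq:release}, the probability of silence is at most $\sqrt K$ times the probability that a trial begins.
Lemma~\ref{lem:compare} with $\lambda=\sqrt K$ now gives $S_i''\le N+2\sqrt K\,N+y$.

No round of $I$ is calm, so the total number $S$ of silent rounds satisfies
\[
S\ \le\ \sum_i(S_i'+S_i'')\ \le\ 8n(W+y)/\gamma .
\]

\emph{Collisions.}
Let $H$ be the total weight of all releases.
By~\eqref{eq:release}, the expected weight released in a round is at most $2n$ times the probability of silence.
Lemma~\ref{lem:compare} with $\lambda=2n\Lambda$ gives $H\le 4nS+y$.

Call a packet \emph{late} if it has age at least~$4$ in some round of~$I$, and let $a^*$ be its greatest age in~$I$.
A late packet is either released in $I$ or is among the at most $n$ packets pending at the end.
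So the sum of $\sqrt{a^*}$ over late packets is at most $H+n\Lambda$, which also bounds their number.
The probabilities with which a late packet probes in $I$ sum to at most $2\sqrt{a^*}$.
Apply Lemma~\ref{lem:compare}, with $\lambda=n$, to the number of probes in a round and its conditional expectation.
It shows that there are at most $4(H+n\Lambda)+y$ probes.

It remains to count the collisions without a probe.
All packets in such a collision have age at most~$3$.
Charge it to one of greatest age.
That packet keeps colliding through age~$3$, because the other colliding packets must transmit at least as long.
So it is late or is still pending at the end of~$I$, and it is charged at most three times.
There are thus at most $3(H+n\Lambda+n)$ such collisions.

Adding the estimates gives $V(s,s+T)=\cO(n^2/\gamma)\cdot(W+y)$.
\end{proof}

\begin{theorem}
\label{thm:backoff}
There is a number $C_n=2^{\cO(n^3\log n)}$ such that, for $n$ stations and any adaptive adversary of type $(\rho,b)$, algorithm \textsc{Root-Backoff} has
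\[
\E\,Q(t)\ \le\ b+C_n\min\{t^{2/3},\eps^{-2}\}\qquad\text{for all } t\ge 1 .
\]
In particular, it is stable for every $n$ and $b$ and every $\rho<1$.
\end{theorem}

\begin{proof}
Put $\nu=\min\{t^{2/3},\eps^{-2}\}\ge 1$ and $K=\lceil 4C^2\nu\rceil$, with $C$ from Lemma~\ref{lem:stretch}.
For $0\le T<t$, let $\cE_T$ be the event that $t-T$ is the last calm round up to~$t$.
Exactly one of these events occurs, since round~$1$ is calm.

Put $y_T=K+T/\sqrt K$ and $U=K+T$.
Then $y_T\ge K$ and $y_T\ge U/\sqrt K=W$, so
\[
y_T\ \ge\ K^{1/3}\bigl(U/\sqrt K\bigr)^{2/3}\ =\ U^{2/3}.
\]
Define $Z=\max\{0,\,V(t-T,t)-2Cy_T\}$ on~$\cE_T$.
Integrate the bound of Lemma~\ref{lem:stretch} over $y\ge y_T$, and sum over~$T$.
This gives
\[
\E\,Z\ \le\ \sum_{U\ge 1}C^3\sqrt U\,e^{-U^{1/6}/C}\ =\ \cO(C^{12}).
\]
On $\cE_T$ we have $Q(t-T-1)<nK$.
So~\eqref{eq:balance} gives
\[
Q(t)\ \le\ nK+1+V(t-T,t)-\eps T+b\ \le\ b+(n+2C)K+1+Z+(\nu^{-1/2}-\eps)T .
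\]
The last term is zero if $\nu=\eps^{-2}$, and it is at most $\nu$ if $\nu=t^{2/3}$.
Taking expectations proves the theorem, with $C_n$ polynomial in $n$ and~$C$.
\end{proof}

\paragraph{Sending control bits rarely.}

The following algorithm is \textsc{Move-Big-To-Front} of~\cite{CKR09} with transmissions made in batches of a fixed size $h\ge 1$.
Its analysis follows that of Theorem~8 in~\cite{CKR09}.

The stations keep a common list of their names, and a token visits them cyclically in the order of the list.
A station is \emph{big} if it has at least $n+h$ packets.
A visited station that is not big uses one round, in which it transmits a packet if it has one, and then the token moves on.
A visited station that is big transmits a \emph{batch} of $h$ packets and attaches a control bit to the first of them.
It is then moved to the front of the list, and the token restarts at the front.
Messages with control bits are thus at least $h$ rounds apart.

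\begin{proposition}
\label{prop:batches}
This algorithm has $Q(t)\le 2n^2+nh+b$ against the adversary of type $(1,b)$.
\end{proposition}

\begin{proof}
Let $s\le t$ be the last round with $Q(s)<n(n+h)$.
A \emph{pass} starts with the token at the front, and ends with a batch or with the visit to the last station.
The pass containing round $s+1$ has at most $n$ silent rounds.
Each later pass that starts by round~$t$ begins with some station big, so it ends with a batch.

In these passes, a station that is visited while not big gets overtaken and moves back by one position.
It moves forward only through its own batch.
So it has at most $n-1$ such visits before its first batch, and at most $n-1$ after any batch before the next one.
A batch leaves the station with at least $n$ packets, so only the visits before its first batch can be silent.
Hence $V(s,t)\le n+n(n-1)=n^2$, and we apply~\eqref{eq:balance}.
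\end{proof}

\begin{corollary}
\label{cor:control}
Let $n\ge 3$ and $0<\delta\le 1$, and fix $b\ge 1$.
Consider deterministic algorithms in which at most $\delta t+1$ messages with control bits are heard by round~$t$, for every~$t$.
The best queue bound that such an algorithm can guarantee at all times against the adversary of type $(1,b)$ is $\Theta(n^2+n/\delta)$.
\end{corollary}

\begin{proof}
For the upper bound, use Proposition~\ref{prop:batches} with $h=\lceil 1/\delta\rceil$.
Theorem~9 in~\cite{CKR09} states that the adversary of type $(1,1)$ can force any deterministic algorithm to queue at least $(n/2-1)^2$ packets.
This suffices when $2\delta>c$, for the constant $c$ of Theorem~\ref{thm:three-lower}.
Otherwise, that theorem, applied with $2\delta$ in place of $\delta$ and with $t$ large, gives the additional bound $\Omega(n/\delta)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

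The classes of algorithms that fail to achieve throughput~$1$ fail at different speeds.
At full load, the best possible growth of queues has exponent $1/3$, $1/2$, $2/3$, or~$1$, depending on the class, on randomization, and on whether there is a third station.
Randomization changes the exponent for acknowledgment based algorithms and for two full sensing stations, but it never restores stability at rate~$1$ against leaky-bucket adversaries.

Our bounds for randomized acknowledgment based algorithms are tight in $t$ and~$\eps$, but not in~$n$.
The constant in Theorem~\ref{thm:backoff} is very large, and we do not know whether some such algorithm has queues polynomial in both $n$ and $1/\eps$ against adaptive adversaries.
We have also not determined how much of the gain in Theorem~\ref{thm:threshold} survives against an adaptive adversary.
Finally, we considered only the sizes of queues, and the corresponding questions for packet latency remain to be studied.

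\end{document}
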